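# Bayesian Road Tracking on Lattices: Expected O(N) Time Whenever the Road Can Be Found

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille proved that a road of length N hidden in a tree can be tracked in expected time O(N) when the signal is strong enough. Their condition leaves out part of the range in which the road can be found, and their tree stands in for an image lattice, where paths merge. We solve the lattice problem. On every lattice of polynomial growth, one order parameter separates two cases. Either no estimator finds a positive fraction of the road, or the Bayes-optimal accuracy is attained, to within any ε, in expected time N·polylog(1/ε). There is no hard phase between them. For the planar lattice we also determine the cost up to constant factors. Locating a road of contrast μ to within w pixels takes Θ(N/(μ⁴w)) adaptive pixel reads, and the smallest attainable w is Θ(μ⁻²).*

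**Keywords:** (I) Road Tracking, (II) Typical Complexity, (III) Order Parameters, (IV) Directed Polymers, (V) Adaptive Sensing.

## 1 Introduction

A Bayesian model defines an ensemble of problem instances, and two questions can be asked of it. When do the data determine the answer? When can the answer be computed quickly? For the road tracking model of Geman and Jedynak (1996), Yuille and Coughlan (2000) studied the first question and Coughlan and Yuille (2002) the second.

The two answers did not match. Detectability is governed by a Kullback-Leibler order parameter $K$. A smaller Bhattacharyya parameter $K_B$ controls the expected number of distractor paths that beat the road. Linear expected time for A* was proved under a condition stronger than $K_B>0$, and the rest of the detectable range was left open. Moreover, the analysis was on a tree. In an image, a path can leave the road and rejoin it, and different paths share their data.

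We prove two results for lattices.

Firstly, *linear expected time is possible whenever tracking is possible at all* (Theorem 7). We define a parameter $K_*\ge 0$, which is always larger than $K$. If $K_*=0$, no estimator finds a positive fraction of the road, even from the whole image. If $K_*>0$, the posterior marginals given the whole image can be computed to accuracy $\epsilon$ in expected time $N\,\mathrm{polylog}(1/\epsilon)$. This holds in every dimension, and for priors on curvature as well as on position. Exact dynamic programming in $d$ transverse dimensions takes time of order $N^{d+1}$.

Secondly, *we find the optimal cost in the plane, up to constant factors* (Theorems 8 and 9). For a road of contrast $\mu$, the smallest attainable root-mean-square error is of order $\mu^{-2}$. For every error $w$ between this scale and $\sqrt N$, the optimal number of pixel reads is

$$\Theta\!\left(\frac{N}{\mu^4 w}\right),$$

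uniformly in $N$, $\mu$ and $w$. The lower bound covers all adaptive algorithms. These include active testing strategies, which may jump to any part of the image.

Three bodies of earlier work are closely related.

The first concerns directed polymers. Arias-Castro, Candès, Helgason and Zeitouni (2008) studied the detection of lattice paths. Kim and Lamacraft (2025), McCulloch and Nahum (2026), and Gerbino, Giachetti, Le Doussal and De Luca (2026) studied tracking from the complete image by methods of statistical physics. The last of these papers asks how earlier observations could reduce the measurement effort. The length $\mu^{-2}$ is the familiar weak-noise scale of the planar polymer (Lacoin 2010; Alberts, Khanin and Quastel 2014). Our block quantity $b_n$ is the fractional moment used by Comets and Vargas (2006). On $\mathbb Z^d$, Junk and Lacoin (2025) proved that the polymer transition is sharp, and Lacoin (2025) that it is smooth. We do not use these two theorems. None of this work bounds the cost of adaptive search.

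The second concerns computational gaps. The condition $K_B=0$ is the analogue of the cutoff rate, beyond which sequential decoding of tree codes has unbounded expected work per step (Jacobs and Berlekamp 1967; Arıkan 1996). El Alaoui and Montanari (2019) showed that local algorithms are nearly optimal for estimation on amenable graphs. Their algorithms read the entire graph and need a small fraction of the hidden labels to be revealed. Ours reads a vanishing fraction of the image and is told only where the road starts.

The third is sublinear edge detection. Horev et al. (2015) and Wang, Trouvé, Amit and Nadler (2017) find long straight or curved edges by sampling a few strips of the image. Their methods do not aim at the Bayes-optimal accuracy.

Section 2 sets up the lattice ensemble, determines when tracking is impossible, and describes the search. Section 3 proves that the search takes linear expected time. Section 4 uses it to compute the posterior. Section 5 treats the plane, with two supporting results in the appendices.

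## 2 Problem Formulation

### 2.1 From Trees to Lattices

A *road graph* consists of segments arranged in levels, all descended from a root $o$ at level 0. There are $Q\ge2$ moves, which take each segment to $Q$ distinct segments at the next level. A segment counts as its own descendant. The graph is *homogeneous*: whether two sequences of moves from $x$ end at the same segment does not depend on $x$.

Let $V(n)$ be the number of descendants $n$ levels below a segment. It is nondecreasing, and on the tree it equals $Q^n$. We call the graph a *lattice* if $V(n)$ is bounded by a polynomial. There are two main examples.

- **Position models.** Segments are pixels $(t,x)$ with $x\in\mathbb Z^d$. A move adds to $x$ a vector from a fixed finite set.
- **The curvature model.** A segment $(t,x,v)$ has a position and a slope. The move $a\in\{-1,0,1\}$ leads to $(t+1,x+v+a,v+a)$, so $V(n)=O(n^3)$. This is the left/straight/right model of Geman and Jedynak for small angles, with coincident segments identified.

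The road $X_0=o,X_1,X_2,\dots$ has independent moves with law $P_G$. Given the road, each segment $x\ne o$ carries an independent observation $y_x$ from a finite alphabet. Its law is $P_{on}$ on the road and $P_{off}$ elsewhere. All three laws are known and strictly positive, and $P_{on}\neq P_{off}$. We write $\mathbb P,\mathbb E$ for this ensemble, and $\mathbb P_0,\mathbb E_0$ for pure noise, in which all observations have law $P_{off}$.

The image $Y$ consists of levels $1,\dots,N$. Let $\pi_t$ be the law of $X_t$ given $Y$. The *accuracy* of an estimator is $N^{-1}\sum_{t=1}^N\mathbb P(\hat X_t=X_t)$. Its largest possible value is denoted $m_N$.

Put $L_x=P_{on}(y_x)/P_{off}(y_x)$, and let $\Lambda$ be the largest value of this ratio. The *weight* of a path is the product, over its steps, of the probability of the move and the value of $L$ at the segment entered. The posterior probability of a road is proportional to its weight. Let $Z(x,z)$ be the total weight of the paths from $x$ to $z$. Let $W_n(x)$ be the total weight of the $n$-step paths from $x$.

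Let $\mathcal F_t$ be generated by the road and the observations up to level $t$. By homogeneity the ensemble *restarts*: given $\mathcal F_t$, the road and the observations below $X_t$ form a fresh copy of it.

Reading an observation, making a move, a table lookup and a real arithmetic operation each cost one unit. Logarithms are natural. The positive constants $C,c$ may change from line to line. Until Section 5 they depend only on the lattice and the three laws.

### 2.2 When Is Tracking Possible? Block Order Parameters

Write $Z_n=Z(o,X_n)$ and define

$$k_n=\mathbb E\log Z_n,\qquad b_n=\mathbb E\,Z_n^{-1/2}.$$

At $n=1$ these are the tree order parameters: $k_1=K$ and $-2\log b_1=K_B$. The joint law of $X_n$ and the first $n$ levels of data has density $Z(o,z)$ with respect to counting measure times $\mathbb P_0$. Therefore

$$\mathbb E Z_n^{-1}=V(n),\qquad b_n=\sum_z\mathbb E_0 Z(o,z)^{1/2}.\tag{1}$$

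On the tree, $k_n=nK$ and $-2\log b_n=nK_B$, so the gap between the two parameters persists at every scale. On a lattice their thresholds merge.

**Theorem 1.** *On a lattice, $K_*=\lim k_n/n$ exists and satisfies $K_*\ge0$, $K_*>K$ and*

$$k_n\le nK_*\le k_n+\log V(n).\tag{2}$$

*If $K_*>0$, then $b_n\le Ce^{-cn}$.*

Proof. We have $Z_{n+m}\ge Z_n\,Z(X_n,X_{n+m})$, and the last factor is an independent copy of $Z_m$. So $k_n$ is superadditive and $b_n$ is submultiplicative. In particular $K_*=\sup k_n/n$. Jensen's inequality and (1) give $k_n\ge-\log V(n)$, whence $K_*\ge0$. Since $V(n)<Q^n$ for some $n$, two paths of that length merge, and then $k_n>nk_1$.

The ratio $\prod_{i<j}Z(X_{in},X_{(i+1)n})/Z_{jn}$ is the conditional probability of $(X_n,\dots,X_{(j-1)n})$ given $X_{jn}$ and the data. Thus $k_{jn}-jk_n$ is a conditional entropy, and is at most $j\log V(n)$. This proves (2).

If $K_*>0$, choose $m$ with $k_m>0$. Then choose $\theta\in(0,1/2)$ with $\mathbb EZ_m^{-\theta}<1$. Hölder's inequality with $\alpha=1/(2-2\theta)$ gives

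$$b_{jm}\le(\mathbb EZ_{jm}^{-\theta})^{\alpha}(\mathbb EZ_{jm}^{-1})^{1-\alpha}\le(\mathbb EZ_m^{-\theta})^{j\alpha}\,V(jm)^{1-\alpha}.$$

This is less than 1 for large $j$. Submultiplicativity completes the proof. ∎

By (2), $K_*$ is a continuous function of the three laws and can be computed to any precision. The next theorem shows that tracking requires $K_*>0$. The idea is cross-validation: an estimator that finds the road can predict observations that were hidden from it.

**Theorem 2.** *Let $m_n^+$ be the best accuracy on $n$ levels when $X_n$ is also supplied. Then $m_n\le m_n^+$, $\ \limsup_N m_N\le m_n^+$, and*

$$(m_n^+)^3\le C\,\frac{nK_*+\log V(n)}{\sqrt n}.\tag{3}$$

Proof. The first inequality is immediate. For the second, reveal $X_n,X_{2n},\dots$, which splits the problem into copies of the $n$-level problem.

Put $\delta=m_n^+$. Let $\mathbb P'$ be the law under which $X_n$ has its prior distribution and the data are independent pure noise. The Kullback-Leibler divergence of the law of $(X_n,Y)$ from $\mathbb P'$ is $k_n$ plus the entropy of $X_n$. Call it $D$. By (2), $D\le nK_*+\log V(n)$.

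Set $\chi=\chi^2(P_{off}\|P_{on})$ and $q=\delta/\sqrt{2n(1+\chi)}$. Put each segment in a hidden set $H$ independently with probability $q$. Form $Y'$ by replacing the observations on $H$ with fresh samples from $P_{off}$. Given the road, this changes the law of only $n$ observations, each by a divergence of at most $q^2\chi$. By Pinsker's inequality the change in total variation is at most $\delta/2$. Hence the optimal estimator, applied to $(X_n,Y')$, gives a sequence $\hat X$ of accuracy at least $\delta/2$.

Let $f$ be the indicator of $\{P_{on}>P_{off}\}$ minus its mean under $P_{off}$. Let $\Delta>0$ be the mean of $f$ under $P_{on}$. Evaluate $f$ on the original observations to form

$$R=\sum_{t=1}^n 1\{\hat X_t\in H\}\,f(y_{\hat X_t}).$$

Under $\mathbb P$, condition on the road, $H$ and $Y'$. This gives $\mathbb ER=\Delta\sum_t\mathbb P(\hat X_t=X_t\in H)$. Given only the road and $Y'$, Bayes' rule shows that $X_t\in H$ with probability at least $q/\Lambda$. So $\mathbb ER\ge qn\Delta\delta/(2\Lambda)$.

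Under $\mathbb P'$, the pair $(X_n,Y')$ is independent of $H$ and of the hidden observations. So $R$ is a sum of $n$ independent centred terms, and $\mathbb E'e^{\lambda R}\le e^{qn\lambda^2}$ for $0\le\lambda\le1$. Take $\lambda=\Delta\delta/(4\Lambda)$ in the variational inequality $D\ge\lambda\mathbb ER-\log\mathbb E'e^{\lambda R}$. We obtain

$$D\ge \frac{qn\Delta^2\delta^2}{16\Lambda^2}\ge c\,\delta^3\sqrt n.\qquad∎$$

For $0<K_*\le1/2$, taking $n=\lceil K_*^{-1}\log(1/K_*)\rceil$ in (3) gives

$$\limsup_N m_N\le C\,\big(K_*\log(1/K_*)\big)^{1/6}.$$

The constant is locally bounded as a function of the laws. So accuracy vanishes continuously at the transition. On the tree, Kim and Lamacraft (2025) find that it jumps.

A transition does occur in some lattices. Suppose that two independent roads meet a finite expected number of times. By homogeneity their number of meetings $O$ is geometric. The usual second moment calculation then gives

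$$k_n\le\log\mathbb E_0W_n(o)^2\le\log\mathbb E\big(1+\chi^2(P_{on}\|P_{off})\big)^O,$$

so $K_*=0$ for weak signals. This applies to position models whose moves affinely span at least three dimensions. It also applies to the curvature model with a symmetric prior. There, given the times of the $m$ nonzero moves, the position is a randomly signed sum of $m$ distinct positive integers. Its atoms are $O(m^{-3/2})$ (Sárközy and Szemerédi 1965), so the meeting probabilities are summable.

### 2.3 The Search

Assume $K_*>0$. By Theorem 1 we can fix $\eta>0$ and an integer $n$ such that

$$e^{-\eta n}\le\tfrac14,\qquad \{1+(8r+1)V(8r)\}\,b_r\le e^{-3\eta r}\quad\text{for all }r\ge n.\tag{4}$$

The search keeps a current level $t$, a *stride* $r$, and a set of *anchors*. Initially $t=0$, $r=n$, and the root is the only anchor. While $t+r\le N$ it performs the following *stage*.

1. The *candidates* are the segments at level $t$ that descend from an anchor of level at least $t-8r$. Compute $W_r(x)$ for every candidate by dynamic programming.
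2. If some candidate has $W_r(x)\ge1$, the stage *succeeds*. Make one such candidate an anchor and put $r'=\max(n,r/2)$. Otherwise put $r'=2r$.
3. Replace $(t,r)$ by $(t+r,r')$.

There is at most one anchor per level, so there are at most $(8r+1)V(8r)$ candidates. The cost of a stage is therefore polynomial in $r$.

The search differs from A* in two ways. It adds the weights of merging paths. Also, when it loses the road it moves forward with a wider view, so that every stage uses fresh data.

## 3 Convergence Proof for the Search

For the analysis, let the search run forever on an infinite image. We say that a stage *errs* if $W_r(X_t)<1$, or if $W_r(x)\ge1$ for a candidate $x$ from which $X_{t+r}$ does not descend.

**Theorem 3.** *Given $\mathcal F_t$ at the start of a stage, the stage errs with probability at most $e^{-3\eta r}$.*

Proof. By restarting, the first event has probability at most $\mathbb P(Z_r<1)\le b_r$. For the second, condition also on the future road. If $X_{t+r}$ does not descend from $x$, then no $r$-step path from $x$ touches the road. So $W_r(x)$ has its pure noise law, and by (1),

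$$\mathbb P_0(W_r(x)\ge1)\le\mathbb E_0W_r(x)^{1/2}\le b_r.$$

Sum over the candidates and use (4). ∎

Call an anchor *true* if $X_t$ descends from it. The root is true, and a true anchor stays true. Let the *lag* $g$ be $t$ minus the level of the deepest true anchor. Define the potential

$$\Phi=\max(g-2r,\;2r).$$

**Theorem 4.** *At the start of every stage, $\mathbb Ee^{\eta\Phi}\le2e^{2\eta n}$. Hence the search takes expected time $O(N)$.*

Proof. Primes denote values after the stage. We always have $g'\le g+r$ and $r/2\le r'\le2r$. So $\Phi'\le\max(g,4r)=\Phi+2r$.

Suppose the stage does not err.

- If it succeeds, the new anchor is true, so $g'\le r$. Then $\Phi'=2r'\le\max(2n,\Phi-r)$.
- If it does not succeed, $X_t$ was not a candidate, so $g>8r$. Then $\Phi'\le\max(g-3r,4r)=\Phi-r$.

Theorem 3 now gives

$$\mathbb E[e^{\eta\Phi'}\mid\mathcal F_t]\le e^{2\eta n}+e^{\eta\Phi}\big(e^{-\eta r}+e^{-3\eta r}e^{2\eta r}\big)\le e^{2\eta n}+\tfrac12e^{\eta\Phi}.$$

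Initially $\Phi=2n$, so the bound follows by induction. There are at most $N$ stages within the image, and the cost of each is polynomial in $\Phi$. ∎

For an integer $h\ge1$ we define a *corridor*. Consider the root and the anchors created by stages with $t+r\le s$. Let $S_s$ consist of the level-$s$ descendants of those anchors whose level is at least $s-h$. This set depends only on the data up to level $s$, and $|S_s|\le(h+1)V(h)$.

**Theorem 5.** $\ \sum_{s=0}^N\mathbb P(X_s\notin S_s)\le CNe^{-ch}$.

Proof. Consider the stage with $t\le s<t+r$. If $X_s\notin S_s$, then $h<g+r\le5\Phi/2$. So the expected contribution of each stage is at most $\mathbb E[r\,1\{\Phi>2h/5\}]$, which is at most $Ce^{-ch}$ by Theorem 4. Only the first $N+1$ stages can contribute. ∎

## 4 Computing the Posterior in Linear Expected Time

Fix $t$, and put $s=\max(0,t-h)$ and $u=\min(N,t+h)$. Draw a path $\xi$ from $S_s$ to level $u$, with probability proportional to its weight. Let $\hat\pi_t$ be the law of $\xi_t$ given $Y$, chosen arbitrarily if $S_s$ is empty. The forward-backward algorithm computes $\hat\pi_t$ in time polynomial in $h$.

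**Theorem 6.** *If $K_*>0$, then $\ \mathbb E\|\hat\pi_t-\pi_t\|_{TV}\le\mathbb P(X_s\notin S_s)+Ce^{-ch}$.*

Proof. Given $Y$, the road is a sample from the posterior. Take $\xi$ conditionally independent of it. Let $G$ be the event that the two paths meet at a level in $[s,t]$ and, unless $u=N$, also at a level in $[t,u]$.

On $G$, exchange the pieces of the two paths between their last meeting at or before $t$ and their first meeting at or after $t$. If there is no such later meeting, exchange them up to level $N$. (This is the switching argument of van den Berg 1993.) The exchange is an involution of $G$. It preserves the product of the weights and swaps $\xi_t$ with $X_t$. Hence $\|\hat\pi_t-\pi_t\|_{TV}\le\mathbb P(G^c\mid Y)$.

Suppose $X_s\in S_s$ and $G$ fails. Then there are levels $s\le i<j\le u$, with $j-i\ge h$, such that:

- $\xi$ avoids the road strictly between $i$ and $j$;
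- $\xi_i=X_i$ or $i=s$;
- $\xi_j=X_j$ or $j=u$.

Fix such $i,j$. Let $I=S_s$ if $i=s$, and $I=\{X_i\}$ otherwise. Let $A$ be the total weight of the paths from $I$ to level $j$ that avoid the road strictly between these levels. Compare them with the paths from $X_i$ to $X_j$. The weights outside $[i,j]$ are the same, so given the road and $Y$, the three conditions hold with probability at most $\min\{1,A/Z(X_i,X_j)\}$.

Now condition on the road and on the data up to level $s$. Each factor $L$ off the road has mean one, and only the last factor of a path counted in $A$ can be on the road. So $\mathbb EA\le\Lambda(h+1)V(h)$. By Hölder's inequality and Theorem 1,

$$\mathbb E\min\Big\{1,\frac{A}{Z(X_i,X_j)}\Big\}\le\mathbb E\Big(\frac{A}{Z(X_i,X_j)}\Big)^{1/3}\le(\mathbb EA)^{1/3}\,b_{j-i}^{2/3}\le Ce^{-ch}.$$

Sum over the at most $(2h+1)^2$ pairs $i,j$. ∎

We can now state the first main result.

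**Theorem 7.** *On every lattice, exactly one of the following holds.*

*(a) $K_*=0$. Then $m_N\le CN^{-1/6}(\log N)^{1/3}$ for $N\ge2$.*

*(b) $K_*>0$. Then $m_N\ge c$. For every $\epsilon\in(0,1/2)$, in expected time at most $CN(\log(1/\epsilon))^C$ one can compute distributions $\hat\pi_t$ with*

$$\frac1N\sum_{t=1}^N\mathbb E\|\hat\pi_t-\pi_t\|_{TV}\le\epsilon.$$

*Their modes have accuracy at least $m_N-2\epsilon$. In expected time $CN(\log 2N)^C$ one can also sample an entire road from a law whose expected total variation distance from the posterior is at most $N^{-10}$.*

*Case (b) holds, in particular, whenever $K\ge0$.*

Proof. Part (a) is Theorem 2 with $n=N$.

In case (b), fix a large $h$ and guess uniformly within $S_t$. By Theorem 5 this has accuracy at least $c$. For the marginals, take $h=\lceil C\log(1/\epsilon)\rceil$ and combine Theorems 4, 5 and 6.

For the sample, take $h=\lceil C\log 2N\rceil$ and run dynamic programming inside the corridor. The total variation error is the posterior probability of leaving the corridor. Its expectation is the probability that the road leaves the corridor, which Theorem 5 bounds.

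The last statement follows from $K_*>K$. ∎

## 5 The Constant of Convergence in the Plane

We now take the position model on $\mathbb Z$, with moves $\{-1,0,1\}$ and a symmetric prior. The image is $\{1,\dots,N\}\times\mathbb Z$, and we identify $X_t$ with its column. Fix a function $f$ with mean 0 and variance 1 under $P_{off}$, and let

$$P_{on}=(1+\mu f)P_{off},\qquad 0<\mu\le\frac1{2\max|f|}.$$

We call $\mu$ the *contrast*. From here on, constants depend only on $P_G$, $P_{off}$ and $f$. In particular, they do not depend on $\mu$. The *error* of an estimator is $\big(N^{-1}\sum_t\mathbb E(\hat X_t-X_t)^2\big)^{1/2}$.

### 5.1 A Coarse-to-Fine Algorithm

**Theorem 8.** *For every $w\ge C\mu^{-2}$ there is an algorithm with error at most $w$ that never reads more than $CN/(\mu^4w)$ pixels.*

Proof. Put $\ell=\lceil\mu^{-2}\rceil$. It suffices, for each integer $w\ge\ell$, to obtain error $Cw$ with $CN\ell^2/w$ reads.

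*Tests.* A *cell* in row $t$ is a column $x\in\ell\mathbb Z$. For a positive integer $u$, test $u$ of this cell sums $f(y)$ over rows $(t-u^3\ell^2,t]$ and columns within $2u^2\ell$ of $x$. It reads at most $5u^5\ell^3$ pixels. It is passed if the sum is at least $\mu u^3\ell^2/2$.

Index the cells relative to the road, by $x_i=\ell(\lfloor X_t/\ell\rfloor+i)$. Over these rows the road stays within $u^2\ell$ of $X_t$, except with probability $2e^{-u/2}$. When it does, it lies inside the box of $x_0$ and misses the box of $x_i$ for $|i|\ge3u^2+2$. Hoeffding's inequality and $\mu^2\ell\ge1$ give

$$\mathbb P(x_0\text{ fails test }u)\le Ce^{-cu},\qquad \mathbb P(x_i\text{ passes test }u)\le Ce^{-cu}\quad(|i|\ge3u^2+2).\tag{5}$$

*Scans.* At scale $j$ put

$$R_j=2^{2j/3}w,\qquad u_0=\lceil C_1(j+1)\rceil,\qquad u_1=u_0+\lceil C_1\log(w/\ell)\rceil,$$

where $C_1$ is a large constant. Choose a constant $j_0$ such that, for all $j\ge j_0$ and $w\ge\ell$,

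$$u_1^3\ell^2\le2^jw^2,\qquad(3u_1^2+2)\ell\le R_j/4.$$

Working from large $j$ down to $j_0$, we compute an estimate $\hat x_j(t)$ at every multiple $t\le N$ of $2^jw^2$. We set $\hat x_j(0)=0$. For $t>0$, let $t'$ be the largest multiple of $2^{j+1}w^2$ not exceeding $t$, and *scan* the cells within $R_j$ of $\hat x_{j+1}(t')$. Each cell is given tests $u_0,\dots,u_1$ in order, until it fails one. The scan returns a cell that passes them all. If there is none, or if the scan would exceed a budget of $C_22^{3j/4}w\ell^2$ reads, it returns $\hat x_{j+1}(t')$.

The total number of reads is at most

$$\sum_j\frac{N}{2^jw^2}\,C_22^{3j/4}w\ell^2\le CN\ell^2/w.$$

*Correctness.* Call $(j,t)$ *good* if $t=0$ or if all of the following hold.

1. $|X_t-X_{t'}|\le R_j/4$.
2. $x_0$ passes all its tests.
3. No $x_i$ with $3u_1^2+2\le|i|\le3R_j/\ell$ passes test $u_1$.
4. Scanning all $x_i$ with $|i|\le3R_j/\ell$ stays within the budget.

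By Hoeffding's inequality and (5), each of the first three fails with probability at most $C8^{-j}$ when $C_1$ is large. For the fourth, the first test of every cell costs at most $CR_j\ell^2u_0^5$ in total. All tests of the cells with $|i|<3u_1^2+2$ cost at most $Cu_1^8\ell^3$. Together these use at most half the budget when $C_2$ is large. By (5), the remaining tests have expected cost at most $C8^{-j}R_j\ell^2$. So Markov's inequality shows that $(j,t)$ is good with probability at least $1-C8^{-j}$.

Suppose $(j,t)$ is good and $|\hat x_{j+1}(t')-X_{t'}|\le R_{j+1}/4$. Then $X_t$ is within $0.65R_j$ of the centre of the scan. So the scan includes $x_0$, and includes only cells with $|i|\le3R_j/\ell$. It follows that $|\hat x_j(t)-X_t|\le R_j/4$.

For a row $s$, let $t_j$ be the largest multiple of $2^jw^2$ not exceeding $s$, and output $\hat X_s=\hat x_{j_0}(t_{j_0})$. Let $j$ be the largest scale at which $(j,t_j)$ is not good, or $j_0-1$ if there is none. The estimate at scale $j+1$ is accurate to $R_{j+1}/4$, and later scans move it by at most $\sum_{i\le j}R_i$. Hence

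$$|\hat X_s-X_s|\le CR_j+|X_s-X_{t_{j+1}}|.$$

Sum over the possible values of $j$, using Cauchy-Schwarz and the fourth moment of the walk for the last term. This gives

$$\mathbb E(\hat X_s-X_s)^2\le C\sum_j\big(R_j^2\,8^{-j}+2^jw^2\,8^{-j/2}\big)\le Cw^2.\qquad∎$$

A bounded error yields a positive accuracy, by guessing uniformly near $\hat X_t$. So this model falls under case (b) of Theorem 7 at every contrast.

### 5.2 A Lower Bound for All Algorithms

We will erase the signal in a window of rows and show that an algorithm with few reads cannot tell the difference.

A *slab* is a block of rows $(s,s+n]$, together with prescribed endpoints $X_s$ and $X_{s+n}$. Let $\xi$ be a path drawn from the prior with these endpoints, regarded as a set of $n$ pixels. The likelihood ratio of the slab against pure noise is

$$W=E_\xi\prod_{z\in\xi}L_z.$$

It is multilinear in the variables $L_z=1+\mu f(y_z)$. We write $\partial_z$ for the derivative with respect to $L_z$.

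Theorem B.1 provides a constant $\epsilon_0$ with the following property. If $n=1$ or $\mu^2\sqrt n\le\epsilon_0$, there are weights $\varphi(z)\ge0$ on the pixels of the slab such that

$$\mathbb E\sum_z\varphi(z)\le C\sqrt n,\qquad \mathbb E_0\sum_{z\text{ read}}(\partial_zW)^2\le C\,\mathbb E_0\sum_{z\text{ read}}\varphi(z).\tag{6}$$

The weight $\varphi(z)$ depends only on the positions of $z$ and of the final endpoint, relative to the initial endpoint. The first bound averages over the prior law of $X_{s+n}-X_s$. The second holds for all endpoints and all adaptive algorithms.

**Theorem 9.** *Let $1\le w\le c\sqrt N$. If a possibly randomized adaptive algorithm has error at most $w$, then $w\ge c\mu^{-2}$, and its expected number of reads is at least $cN/(\mu^4w)$.*

Proof. Let the expected number of reads be $\rho N$. We may assume that no pixel is read twice and that only pixels reachable from the root are read. The *transcript* consists of the random seed and the reads.

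We will fix a large constant $C_3$ and then a small constant $\epsilon\le\epsilon_0$. Put

$$n_\mu=\max\{1,\lfloor\epsilon^2\mu^{-4}\rfloor\},\quad n=\min\{n_\mu,\lceil C_3w^2\rceil\},\quad J=\lceil C_3w^2/n\rceil,\quad T=Jn.$$

The hypothesis on $w$ ensures that $T\le N/4$.

*Step 1: choosing a window.* Divide a window $(t-T,t+T]$ into $2J$ slabs. Let $\omega_i$ be the contribution of the $i$-th row of a slab to the first expectation in (6). Suppose $j$ slabs lie between a given slab and the nearer end of the window. Give its $i$-th row the *price* $\omega_i/\sqrt{jn+1}$. As an exception, when $n>1$ the two end slabs are free. Rows outside the window are also free. By (6), the sum $\beta$ of all row prices is at most $C\sqrt J$.

Charge each read the price of its row. Averaged over $t\in[T,N-T]$, the expected total charge is at most $2\rho\beta$, and $\mathbb E|\hat X_t-X_t|$ is at most $2w$. By Markov's inequality there is a $t$ for which the event

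$$\mathcal E=\{\text{the total charge is at most }16\rho\beta,\ \text{and }|\hat X_t-X_t|\le16w\}$$

has probability at least $3/4$. Fix this $t$. Halt the algorithm before any read that would take the charge above $16\rho\beta$.

Let $\mathcal T=\{|X_{t+T}-X_{t-T}|\le3\sqrt T\}$. Chebyshev's inequality gives $\mathbb P(\mathcal E\cap\mathcal T)\ge1/2$.

*Step 2: erasing the signal.* Let $\tilde{\mathbb P}$ be the ensemble in which all observations in the window have law $P_{off}$. Under $\tilde{\mathbb P}$, condition on the transcript and on the road in rows at most $t-T$ and at least $t+T$. The road between these rows is still a prior bridge. The local limit theorem therefore gives:

(∗) On $\mathcal T$, the first $T$ moves in the window have conditional density at most $C$ with respect to independent prior moves. The same holds for the last $T$ moves.

In particular, $\tilde{\mathbb P}(\mathcal E\cap\mathcal T)\le Cw/\sqrt T$. This is at most $1/4$ when $C_3$ is large.

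*Step 3: the algorithm must notice the erasure.* Let $\mathcal S$ consist of the road outside the window and all slab endpoints. Given $\mathcal S$, the density of the transcript under $\mathbb P$ relative to $\tilde{\mathbb P}$ is

$$M=\prod_{\text{slabs }\sigma}(1+D_\sigma).$$

Here $1+D_\sigma$ is the polynomial $W$ of slab $\sigma$, with every unread $L_z$ replaced by 1.

Under $\tilde{\mathbb P}(\cdot\mid\mathcal S)$, the $D_\sigma$ evolve as martingales, and each read changes at most one of them. Reading $z$ changes it by $\mu f(y_z)$ times the current conditional expectation of $\partial_zW$. By orthogonality and Jensen's inequality,

$$v:=\tilde{\mathbb E}\Big[1_{\mathcal T}\sum_\sigma D_\sigma^2\Big]=\tilde{\mathbb E}\Big[1_{\mathcal T}\Big(\sum_\sigma D_\sigma\Big)^2\Big]\le\mu^2\,\tilde{\mathbb E}\Big[1_{\mathcal T}\sum_{z\text{ read}}(\partial_zW)^2\Big].\tag{7}$$

The last sum is over reads in the window, each with the $W$ of its own slab.

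We always have $(1-M)_+\le|\sum D_\sigma|+4\sum D_\sigma^2$. This is trivial if $\sum D_\sigma^2\ge1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $\tilde{\mathbb E}[M\mid\mathcal S]=1$, Steps 1 and 2 give

$$\tfrac14\le\tilde{\mathbb E}[1_{\mathcal T}(M-1)_+]=\tilde{\mathbb E}[1_{\mathcal T}(1-M)_+]\le\sqrt v+4v.$$

Hence $v\ge1/50$.

*Step 4: noticing is expensive.* Apply (6) to each slab given $\mathcal S$, treating the other data as part of the random seed. This replaces $(\partial_zW)^2$ in (7) by $C\varphi(z)$.

If $n>1$, then (∗) and (6) show that the two free slabs contribute at most $C\mu^2\sqrt n\le C\epsilon$, even if they are read completely.

Now take a pixel $z$ in any other slab, and condition as in Step 2. By (∗) we may compute with independent prior moves started from the nearer end of the window. The nearer endpoint of the slab is then independent of the slab's increment, and its atoms are at most $C/\sqrt{jn+1}$. Summing over its position shows that the conditional mean of $\varphi(z)$ is at most $C$ times the price of its row. Therefore

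$$\tfrac1{50}\le C\epsilon+C\mu^2\rho\beta,$$

where $C$ does not depend on $\epsilon$. Fixing $\epsilon$ small gives $\mu^2\rho\beta\ge c$.

If $C_3w^2\le n_\mu$, then $n>1$ and $J=1$. In that case $\beta=0$, which is a contradiction. So $C_3w^2>n_\mu\ge c\mu^{-4}$, which proves the first claim. It also gives $\beta\le C\sqrt J\le Cw\mu^2$. Hence $\rho\ge c/(\mu^4w)$. ∎

## 6 Conclusion

On a lattice, a road that can be found at all can be found in linear expected time, with accuracy arbitrarily close to the Bayes optimum. The gap between the Bhattacharyya and Kullback-Leibler thresholds comes from the exponential growth of the tree, and it closes once the weights of merging paths are added. In the plane, tracking at the best attainable order of error costs $\Theta(\mu^{-2})$ reads per row. Each doubling of the permitted error halves this cost.

These results assume a known model and conditionally independent observations on distinct segments. They concern the posterior distribution, and make no claim about the single path of highest reward. The optimal dependence of the cost on the contrast remains open in higher dimensions and for the curvature model.

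## Appendix A: Adaptive Reading

An algorithm might screen many slabs cheaply and then concentrate on those in which reads are unusually informative. The next theorem limits what it can gain in this way.

The proof resamples the coordinates that were read, as in O'Donnell, Saks, Schramm and Servedio (2005). It also uses the inequality of Burkholder (1973): martingale differences $d_i$ satisfy $E|\sum d_i|^{22}\le C\,E(\sum d_i^2)^{11}$. All norms are taken under $\mathbb P_0$.

**Theorem A.1.** *Let $U$ be a multilinear polynomial in finitely many $L_z$. Let $\nu$ be a strictly positive probability distribution on their indices. Suppose that $\|U\|_2^2\le\kappa$ and*

$$\mu^2\sum_{z\in S}\|\partial_zU\|_{22}^2\le\kappa\,\nu(S)^{1/5}\quad\text{for every set }S.\tag{8}$$

*Let an adaptive algorithm read a random set $A$, and let $\mathcal E$ be an event determined by its transcript. Then*

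$$\mathbb E_0[1_{\mathcal E}U^2]\le C\kappa\,\{\mathbb P_0(\mathcal E)+\mathbb E_0\nu(A)\}.$$

Proof. We may assume $\kappa=1$. Assign a read to *epoch* $j\ge0$ if the $\nu$-mass of all reads up to and including it lies in $(2^{-j-1},2^{-j}]$. Let $E_j$ be the event that epoch $j$ is nonempty. This event is decided before the first value in the epoch is seen. Also,

$$\sum_j2^{-j}\,\mathbb P_0(E_j)\le4\,\mathbb E_0\nu(A).\tag{9}$$

Starting from the data $y$, replace the read coordinates by independent fresh samples, one epoch at a time, in the order in which the epochs occurred. Let $\Delta_j$ be the decrease in $U$ caused by replacing epoch $j$. The final vector $y^*$ is pure noise independent of the transcript, and $U(y)=U(y^*)+\sum_j\Delta_j$.

We claim that

$$\mathbb E_0|\Delta_j|^{22}\le C4^{-j}\,\mathbb P_0(E_j).\tag{10}$$

Work on $E_j$ and condition on the transcript before epoch $j$. Let $z_1,\dots,z_m$ be the reads of the epoch. Let $y^{(0)}$ be the vector in which this epoch and all earlier ones have been replaced. It is pure noise, independent of the transcript of the epoch. Obtain $y^{(i)}$ from it by restoring the original values at $z_1,\dots,z_i$. At any stopping time $i$ of the epoch, $y^{(i)}$ is again pure noise. By multilinearity,

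$$\Delta_j=\mu\sum_if(y_{z_i})\,a_{z_i}-\mu\sum_if(y^{(0)}_{z_i})\,a_{z_i},\qquad a_{z_i}=\partial_{z_i}U(y^{(i-1)}).$$

Given $y^{(0)}$, the first sum is a martingale. Given the transcript of the epoch, the second is a martingale in reverse order, because $a_{z_i}$ does not involve $y^{(0)}$ at $z_1,\dots,z_i$. Set $a_z=0$ outside $S=\{z_1,\dots,z_m\}$. Burkholder's inequality bounds the conditional mean of $|\Delta_j|^{22}$ by $C$ times that of $(\mu^2\sum_za_z^2)^{11}$.

Put $\psi_z=\|\partial_zU\|_{22}^2$, and omit indices for which it vanishes. Stopping just before $z$ is read shows that $a_z^{22}$ has conditional mean at most $\psi_z^{11}$. By Hölder's inequality,

$$\Big(\mu^2\sum_{z\in S}a_z^2\Big)^{11}\le\Big(\mu^2\sum_{z\in S}\psi_z\Big)^{10}\cdot\mu^2\sum_z\psi_z^{-10}a_z^{22}.$$

Since $\nu(S)\le2^{-j}$, hypothesis (8) bounds the first factor by $4^{-j}$. It bounds the mean of the second factor by 1. This proves (10).

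Let $\Delta=\sum_j\Delta_j$. Hölder's inequality gives $|\Delta|^{22}\le C\sum_j2^j|\Delta_j|^{22}$. So $\mathbb E_0|\Delta|^{22}\le C\,\mathbb E_0\nu(A)$, by (9) and (10). Finally,

$$U(y)^2\le2U(y^*)^2+2+2|\Delta|^{22}.$$

Multiply by $1_{\mathcal E}$ and use the independence of $y^*$ and $\mathcal E$. ∎

## Appendix B: The Slab Estimate

We use two standard facts.

The first is hypercontractivity (O'Donnell 2014, Chapter 10). For independent copies $f_z$ of a bounded variable with mean 0 and variance 1, there is a constant $C_0$, depending only on its law, such that

$$\Big\|\sum_Sa_S\prod_{z\in S}f_z\Big\|_{22}^2\le\sum_SC_0^{|S|}a_S^2.$$

The second is the local limit theorem (Petrov 1975, Chapter VII). A prior bridge with $m$ steps and displacement $d$, where $|d|\le m/2$, is also a bridge of the exponentially tilted walk with mean step $d/m$. Uniformly over this compact family of walks, the $i$-step probabilities are at most $C/\sqrt{i+1}$, and the $m$-step probability of $d$ is at least $c/\sqrt m$. There are two consequences for such bridges.

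(i) If prescribed pixels cut the bridge into pieces of lengths $m_1,m_2,\dots$, it passes through them all with probability at most $C\sqrt m\prod_i(m_i+1)^{-1/2}$. We need this for at most three pieces.

(ii) The number $O$ of meetings of two independent bridges satisfies $Ee^{cO/\sqrt m}\le C$. Indeed, two free tilted walks meet at most $C\sqrt m$ times on average in $m$ steps, from any starting points. By the Markov property their number of meetings has an exponential tail on the scale $\sqrt m$. Each half of a bridge, read from its own end, has bounded density with respect to the free walk. Cauchy-Schwarz combines the two halves.

**Theorem B.1.** *There is a constant $\epsilon_0>0$ such that weights satisfying (6) exist whenever $n=1$ or $\mu^2\sqrt n\le\epsilon_0$.*

Proof. For $n=1$, let $\varphi$ be the indicator of the final endpoint.

Otherwise, translate the initial endpoint to the origin. On the pixels $z=(i,x)$ of the slab with $|x|\le n$, let $\nu$ be the probability distribution proportional to $(1+|x|/\sqrt n)^{-2}$. Then

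$$\nu(z)^{-1}\le Cn^{3/2}(1+|x|/\sqrt n)^2.$$

Define

$$\kappa(z)=\|\partial_zW\|_{22}^2+\mu^2\Big(\sum_{z'}\|\partial_z\partial_{z'}W\|_{22}^{5/2}\,\nu(z')^{-1/4}\Big)^{4/5},$$

$$\varphi(z)=\kappa(z)+\nu(z)\sum_{z'}\kappa(z'),$$

with $\varphi=0$ at all other pixels. By Hölder's inequality, $U=\partial_zW$ satisfies (8) with $\kappa=\kappa(z)$. Apply Theorem A.1 with $\mathcal E=\{z\text{ is read}\}$ and sum over $z$. This proves the second bound in (6).

For the first bound, another use of Hölder's inequality gives $\sum_z\varphi(z)\le2\Sigma_1+2\mu^2\Sigma_2^{4/5}$, where

$$\Sigma_1=\sum_z\|\partial_zW\|_{22}^2,\qquad\Sigma_2=\sum_{z,z'}\|\partial_z\partial_{z'}W\|_{22}^{5/2}\,\{\nu(z)\nu(z')\}^{-1/4}.$$

Terms of $\Sigma_2$ with $z,z'$ in the same row vanish.

Let $S$ consist of one or two pixels in distinct rows. Put $q(S)=P(S\subset\xi)$ and $\gamma=C_0\mu^2$. Expand $\partial_SW$ in the variables $f(y_z)$. Hypercontractivity gives

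$$\|\partial_SW\|_{22}^2\le E\big[1\{S\subset\xi\cap\xi'\}\,(1+\gamma)^{|\xi\cap\xi'|}\big]=q(S)^2\,\Gamma(S),$$

where $\xi'$ is an independent copy of $\xi$. The factor $\Gamma(S)$ is a product of terms $E(1+\gamma)^O$, one for each piece into which $S$ cuts the bridge.

For a piece of length $m$ and displacement at most $m/2$ in absolute value, this term is at most $C$, by (ii), provided $\epsilon_0$ is small. For any other piece it is at most $e^{\gamma m}$, and such displacements have prior probability at most $2e^{-m/8}$. So if $S$ consists of the pixels of a free prior walk in prescribed rows, then $\mathbb E\,\Gamma(S)^5\le C$.

Averaging over the final endpoint and summing over $S$ against one factor $q(S)$ is exactly an expectation over this free walk. The factors $1+|x|/\sqrt n$ then have bounded moments of all orders. By Cauchy-Schwarz, the event that the total displacement exceeds $n/2$ in absolute value contributes at most $Cn^Ce^{-cn}$. On its complement we bound the remaining powers of $q(S)$ by (i). This gives

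$$\mathbb E\Sigma_1\le C+C\sum_{m_1+m_2=n}\Big(\frac{n}{(m_1+1)(m_2+1)}\Big)^{1/2}\le C\sqrt n,$$

$$\mathbb E\Sigma_2\le C+Cn^{3/4}\sum_{m_1+m_2+m_3=n}\Big(\frac{n}{(m_1+1)(m_2+1)(m_3+1)}\Big)^{3/4}\le Cn^{5/4}.$$

By Jensen's inequality, $\mathbb E\sum_z\varphi(z)\le C\sqrt n+C\mu^2n\le C\sqrt n$. ∎
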